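# Real Z-Eigenvectors of Tensor Kronecker Powers Can All Decouple in Odd Order, and Almost Always Proliferate in Even Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colley, Nassar, and Gleich asked whether there is a class of tensors where no new Z-eigenvectors emerge after taking a Kronecker product. We answer this for real eigenvectors of real symmetric tensors of order $k\ge3$ and dimension at least two. For each odd $k$ we construct such a class, which is closed under Kronecker products and contains an open set in every dimension. For even $k$ no such class exists, and for almost every tensor the number of real eigenvectors of the $N$th Kronecker power is doubly exponential in $N$. For odd $k$ and almost every tensor, this number either equals one for all $N$ or grows superexponentially. Among $2\times2\times2$ tensors with no zero eigenvalue, the powers have no new eigenvectors exactly when the tensor has at most two eigenvectors.

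## 1. Introduction

The Kronecker product of Z-eigenvectors of two symmetric tensors $A$ and $B$ is a Z-eigenvector of $B\otimes A$. Colley, Nassar, and Gleich [5] study the converse for the dominant eigenvector and use it to accelerate graph matching. They show that the converse fails for other eigenvectors, even for diagonal tensors, and ask whether it holds for *all* eigenvectors on some class of tensors. Later work develops the algebra of the product [16] and treats dominant H-eigenvectors [10]. We know of no answer to this question.

Counting suggests that the answer is no. A generic $k$-mode tensor of dimension $n$ has $((k-1)^n-1)/(k-2)$ complex eigenvectors [4], and the Kronecker product multiplies dimensions. Real eigenvectors, however, can be scarce [13]. Consider the symmetric $2\times2\times2$ tensor with
$$A_{111}=2,\qquad A_{112}=\epsilon,\qquad A_{122}=1,\qquad A_{222}=1 .$$
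Its eigenvectors are the $(1,\zeta)$ with $\zeta^3-(1-2\epsilon)\zeta^2=\epsilon$. For small $|\epsilon|$, Theorem 5.1 gives the number of real eigenvectors of $A^{\otimes N}$:

| $\epsilon>0$ | $\epsilon=0$ | $\epsilon<0$ |
|---|---|---|
| $1$ | $2^N$ | at least $2^{2^{cN}}$ for large $N$ |

At $\epsilon=0$ the eigenvectors are exactly the columns of $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]^{\otimes N}$. They form a basis, as they would for a matrix.

After the preliminaries (§2), we establish four results.

1. In every odd order, there is a class closed under Kronecker products in which no new eigenvectors emerge (§3).
2. In even order, every Kronecker square has new eigenvectors. For almost every tensor, the $N$th power has $2^{2^{\Theta(N)}}$ real eigenvectors, and all but a vanishing fraction have exponentially large rank (§4.2).
3. In odd order, almost every tensor with more than one eigenvector has a power with new eigenvectors (§4.3). So the behavior at $\epsilon=0$ is confined to a set of measure zero.
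4. For $2\times2\times2$ tensors with no zero eigenvalue, we determine exactly when new eigenvectors emerge (§5).

## 2. Definitions & Preliminaries

### 2.1. Tensor notation and tensor eigenvectors

Tensors are real and symmetric, with $k\ge3$ modes and dimension $n\ge2$. We write $Ax^p$ for contraction with $x$ in $p$ modes and $a^{\circ k}$ for the $k$-fold outer power of $a$. The spectral norm is $\|A\|=\max|A(x_1,\dots,x_k)|$ over unit vectors. By Banach's theorem [1], it equals $\max_{|x|=1}|Ax^k|$. "Almost every" refers to Lebesgue measure for fixed $k$ and $n$.

An *eigenpair* is a real solution of $Ax^{k-1}=\lambda x$ with $|x|=1$. Equivalently, $x$ is a critical point of $Ax^k$ on the unit sphere. It is *dominant* if $|\lambda|=\|A\|$. We identify an eigenvector with its nonzero multiples and write $\nu(A)$ for the number of eigenvectors. A nonzero solution of $Ax^{k-1}=x$ is an *idempotent*, following the algebraic viewpoint of [9]. For odd $k$, each eigenvector with $\lambda\ne0$ has exactly one idempotent multiple.

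For a unit eigenvector with $\lambda\neq0$, put
$$L_x=Ax^{k-2}/\lambda,\qquad \tau=1/(k-1).$$
Then $L_xx=x$, and $L_x=Ax^{k-2}$ when $x$ is rescaled to an idempotent. The Hessian of $Ax^k$ on the sphere is $k\lambda((k-1)L_x-I)$ restricted to $x^\perp$. Let $\sigma(x)$ be the spectrum of $L_x$ on $x^\perp$, and let $\rho(x)$ be its largest modulus. We call $x$ *self-dominant* if $\rho(x)<1$. For example, a linearly attracting fixed point of the tensor power method has $\rho(x)<\tau$.

### 2.2. Kronecker products

The product $B\otimes A$ is determined by $(B\otimes A)(v_1\otimes u_1,\dots,v_k\otimes u_k)=B(v_1,\dots,v_k)A(u_1,\dots,u_k)$. An eigenvector of a product is *inherited* if it is a Kronecker product of eigenvectors of the factors, and *new* otherwise. An eigenvector $v\otimes u$ with nonzero eigenvalue is always inherited, and $L_{v\otimes u}=L_v\otimes L_u$.

The sequence $\nu(A^{\otimes N})$ is nondecreasing. We say that $A$ has *doubly exponential growth* if $\nu(A^{\otimes N})\ge2^{2^{cN}}$ for some $c>0$ and all large $N$.

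A subspace $U$ is *invariant* for $T$ if $T(x_1,\dots,x_{k-1},\cdot)\in U$ whenever all $x_i\in U$. Eigenvectors of the restriction $T|_U$ are then eigenvectors of $T$, and $L_x$ restricts accordingly. Intersections and Kronecker products of invariant subspaces are invariant. If $J$ permutes the factors of a Kronecker power, then $\{x:Jx=x\}$ is invariant. For even $k$, so is $\{x:Jx=-x\}$.

**A caution.** The dominant eigenpair theorem of [5] needs a hypothesis. If $Ax^3=x_1^3-3x_1x_2^2$, then $\|A\|=1$, but $A\otimes A$ takes the value $\sqrt2$ at $\mathrm{vec}(I)/\sqrt2$. This failure of multiplicativity is known in quantum information [17]. The proof in [5] is valid when one factor is nonnegative, which covers the application there. We do not use that theorem.

### 2.3. Regular tensors

Call $A$ *regular* if, for every $N$, every eigenvector $x$ of $A^{\otimes N}$ has a nonzero eigenvalue and neither $\tau$ nor $-1$ is an eigenvalue of $L_x$. Let $D$ be the diagonal tensor with ones on the diagonal.

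**Lemma 2.1.** *Almost every tensor in any affine space containing $D$ is regular. If $A$ is regular, then its dominant eigenvectors are self-dominant and $\nu(A^{\otimes N})\le(k-1)^{n^N}$.*

*Proof.* If regularity fails at $T=A^{\otimes N}$, then the homogeneous system
$$Tx^{k-1}=\mu^{k-2}x,\qquad \mu\,\det\big(\mu^{k-2}I-(k-1)Tx^{k-2}\big)\det\big(\mu^{k-2}I+Tx^{k-2}\big)=0$$
has a nonzero complex solution $(x,\mu)$. By elimination theory, the tensors $A$ with this property form an algebraic set. This set omits $D$. Indeed, for $A=D$, the case $\mu=0$ forces $x=0$, and otherwise $Tx^{k-2}$ is diagonal with entries in $\{0,\mu^{k-2}\}$. Taking the union over $N$ proves the first claim.

At a dominant eigenvector, $\|L_x\|\le1$, and the second-order condition gives $\sigma(x)\subset[-1,\tau]$. Regularity excludes $-1$. Finally, each eigenvector of $T$ has a complex multiple that is a nonsingular solution of $Tx^{k-1}=x$, so Bézout's theorem gives the bound. ∎

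## 3. A class with no new eigenvectors in odd order

Call $A$ *acute* if $A=\sum_i a_i^{\circ k}$, where the $a_i$ span $\mathbb R^n$ and all inner products $\Gamma_{ij}=\langle a_i,a_j\rangle$ are positive. Kronecker products of acute tensors are acute. An acute tensor is *basic* if either

- (I) the cosine of the angle between any two $a_i$ exceeds $1-2/k$, or
- (II) $n=2$ and $\nu(A)\le2$.

Let $\mathcal C_k$ consist of all finite Kronecker products of basic tensors.

**Theorem 3.1.** *Let $k$ be odd. If $A$ is basic and $B$ is acute, then $B\otimes A$ has no new eigenvectors. Consequently, no Kronecker product of members of $\mathcal C_k$ has a new eigenvector. Tensors of type (I) have exactly one eigenvector and include a nonempty open set in each dimension. For every odd $k$, there are tensors of type (II) with exactly two eigenvectors.*

*Proof.* Put $d=k-1$, which is even, and $F(x)=Ax^d=\sum_i\langle a_i,x\rangle^da_i$. Write $B=\sum_sb_s^{\circ k}$ and $H_{st}=\langle b_s,b_t\rangle>0$. Let $\mathrm{vec}(X)$ be an eigenvector of $B\otimes A$, and put $x_s=Xb_s$. The eigenvector equation gives $\lambda x_s=\sum_tH_{st}F(x_t)$. The right side has positive inner product with every $a_i$, so $\lambda\neq0$. After rescaling $X$,
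$$x_s=\sum_tH_{st}F(x_t). \tag{3.1}$$
Each $x_s$ is therefore a nonzero point of the cone generated by the $a_i$. It suffices to show that the $x_s$ are parallel, since then $X$ has rank one. The same calculation with the scalar $B=1$ places every idempotent of $A$ in this cone.

*Type (I).* On positive vectors, let $h(g,g')=\log\max_i(g_i/g_i')-\log\min_i(g_i/g_i')$ be Hilbert's projective metric. Birkhoff's theorem [2] states that
$$h(\Gamma g,\Gamma g')\le\tanh(\Delta/4)\,h(g,g'),\qquad \Delta=\max\log\frac{\Gamma_{ij}\Gamma_{pq}}{\Gamma_{iq}\Gamma_{pj}}.$$
If $c$ is the smallest cosine, then $\Delta\le2\log(1/c)$. Hence $\kappa=\tanh(\Delta/4)\le\frac{1-c}{1+c}<\frac1d$.

Put $g_s=(\langle a_i,x_s\rangle)_i$, and define $g^*$ in the same way from an idempotent of $A$. With entrywise powers, $g_s=\sum_tH_{st}\Gamma g_t^{[d]}$ and $g^*=\Gamma (g^*)^{[d]}$. Let $\delta=\max_sh(g_s,g^*)$. Each $\Gamma g_t^{[d]}$ is within $d\kappa\delta$ of $g^*$, and Hilbert balls are closed under positive combinations. Thus $\delta\le d\kappa\delta$, so $\delta=0$. Taking $B=1$ also gives $\nu(A)=1$.

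*Type (II).* Take $a_1,a_2$ independent. The coordinate $\xi(x)=\langle a_2,x\rangle/\langle a_1,x\rangle$ identifies the rays of the cone with a compact interval. The map $F$ induces a self-map $R$ of this interval, whose fixed points are the eigenvectors of $A$. The Jacobian $F'(x)$ is positive definite on the cone, and
$$\det[F(x),F'(x)x']=d^{-1}\det F'(x)\,\det[x,x'].$$
So $R$ is increasing. With $\xi_s=\xi(x_s)$ and $c_t=\langle a_1,F(x_t)\rangle>0$, equation (3.1) gives
$$\sum_tH_{st}c_t\,(R(\xi_t)-\xi_s)=0. \tag{3.2}$$
Hence $R(\max\xi_s)\ge\max\xi_s$ and $R(\min\xi_s)\le\min\xi_s$. By the intermediate value theorem, all $\xi_s$ lie between the smallest and largest fixed points of $R$. There are at most two fixed points, so $R(\xi)-\xi$ does not change sign there.

Multiply (3.2) by $c_s$, sum over $s$, and use the symmetry of $H$:
$$\sum_{s,t}H_{st}c_sc_t\,(R(\xi_t)-\xi_t)=0.$$
Every term must vanish, so $R(\xi_t)=\xi_t$ for all $t$. Now (3.2) at the largest $\xi_s$ shows that all $\xi_t$ are equal.

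The statement about $\mathcal C_k$ follows by removing one basic factor at a time.

*Examples.* The powers $a^{\circ k}$ of the vectors in any open cone span the symmetric tensors. Choose a basis of such powers from a narrow cone. Its positive combinations form an open set of type (I).

For type (II), choose $s>0>t$ with $st=-\tau$ and $s+t\neq0$. Choose $p,q>0$ with $p+q=1$ and $ps+qt=0$. Then $A=p(1,s)^{\circ k}+q(1,t)^{\circ k}$ is acute. Its eigenvectors $(1,\zeta)$ are the roots of
$$p(s-\zeta)(1+s\zeta)^d+q(t-\zeta)(1+t\zeta)^d=\tbinom d2\tau(s+t)\zeta^2+O(\zeta^3).$$
There is a double root at $0$. There is another root because the sign changes between $t$ and $s$. In the coordinate $\xi$, the eigenvectors are the positive roots of $\xi(\Gamma_{11}+\Gamma_{12}\xi^d)-\Gamma_{21}-\Gamma_{22}\xi^d$. Descartes' rule allows at most three, counted with multiplicity, so $\nu(A)=2$. ∎

**Observations.** For a single tensor, the uniqueness argument in type (I) is the contraction argument of Gautier, Hein, and Tudisco [7]. The equation $g=\Gamma g^{[d]}$ is also the boundary law equation for a spin system on a tree [8, Ch. 12]. In that language, the last example is an Ising ferromagnet at its critical external field.

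## 4. Lower bounds on the number of new eigenvectors

### 4.1. Gluing lemmas

Our main tool adds together exponentially many Kronecker products that interact very weakly. Each subset of them gives an approximate idempotent, which can be corrected to an exact one. The strategy is that of multibump constructions for lattice equations [12]. Here the spectral norm of $T^{\otimes N}$ may be exponentially larger than $\|T\|^N$, so the correction is carried out in the projective tensor norm. Both lemmas are proved in Appendix A.

**Lemma 4.1.** *Let $T$ have $k$ modes, let $3\le j\le k$, and let $v,y$ be independent vectors with $|y|=1$. Put $M_b=Tv^{k-2-b}y^b$, $L=M_0$, and $K=\pm M_{j-2}$ for one choice of sign. Suppose that:*

- *(a) $\|Tv^a\|\le1$ for $0\le a\le k-2$, and $\|M_b\|<1$ for $b\notin\{0,j-2\}$;*
- *(b) $Lv=v$ and $Ky=y$, and all other eigenvalues of $L$ and $K$, counted with multiplicity, lie in $(-1,1)$;*
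- *(c) no finite product of eigenvalues of $L$ equals $1/(k-1)$, and no finite product of eigenvalues of $L$ and $K$ equals $1/(j-1)$, where repetitions are allowed.*

*Then $T$ has doubly exponential growth.*

**Lemma 4.2.** *Suppose that $T$ has two distinct self-dominant eigenvectors $v,y$ with eigenvalue $\|T\|$, and that no finite product of eigenvalues of $L_v$ and $L_y$ equals $\tau$. Then $T$ has doubly exponential growth.*

For regular $T$, the self-dominance and product conditions in Lemma 4.2 are automatic. This follows from Lemma 2.1 and $L_{v\otimes y}=L_v\otimes L_y$.

### 4.2. Even order

A generic tensor has just one dominant eigenvector. In even order, the fourth Kronecker power has an invariant subspace on which symmetry forces two.

**Theorem 4.3.** *Let $k\ge4$ be even. For every $A$, the square $A\otimes A$ has at least $n(n-1)/2$ new eigenvectors. For every regular $A$, and hence for almost every $A$, there is $c>0$ such that*
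$$2^{2^{cN}}\le\nu(A^{\otimes N})\le(k-1)^{n^N}\qquad\text{for all large }N.$$

*Proof.* The skew-symmetric matrices form an invariant subspace for $A\otimes A$, of dimension $n(n-1)/2$. By the Lusternik–Schnirelmann theorem, a smooth even function on the unit sphere of $\mathbb R^m$ has at least $m$ antipodal pairs of critical points. A nonzero skew-symmetric matrix has rank at least two, so the resulting eigenvectors are new.

Now let $A$ be regular. Let $J$ be the cyclic shift of the factors of $(\mathbb R^n)^{\otimes4}$, and put
$$W=\{x:J^2x=-x\}.$$
This is a nonzero invariant subspace. Since $W^{\otimes N}$ is invariant for $A^{\otimes4N}$, the restriction $T=A^{\otimes4}|_W$ is regular. After changing the sign of $T$ if necessary, it has an eigenvector $y$ with eigenvalue $\|T\|$.

The orthogonal map $J$ preserves $W$ and $T$, so $Jy$ is an eigenvector with the same eigenvalue. Moreover, $\langle Jy,y\rangle=\langle J^2y,Jy\rangle=-\langle y,Jy\rangle$, so $Jy\perp y$. Lemma 4.2 applies to $T$, and $\nu(A^{\otimes4N})\ge\nu(T^{\otimes N})$. The upper bound is Lemma 2.1. ∎

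**Corollary 4.4.** *Let $A$ be regular with doubly exponential growth. For some $c'>0$, the fraction of eigenvectors of $A^{\otimes N}$ that are sums of at most $2^{c'N}$ Kronecker products of $N$ vectors tends to zero.*

*Proof.* Parametrize sums of $r$ such products by $rNn$ real variables. Being a unit eigenvector is a system of polynomial equations of degree at most $(k+1)N$. By Milnor's bound [15], its solution set has at most $(2(k+1)N)^{rNn}$ connected components. There are finitely many eigenvectors, so each component gives only one. Take $r=\lfloor2^{cN/2}\rfloor$. ∎

### 4.3. Odd order

**Theorem 4.5.** *Let $k$ be odd. For almost every $A$, if $A$ has two distinct self-dominant eigenvectors, then it has doubly exponential growth.*

*Proof.* We first remove a null set. Let $E=\{T:Te_1^{k-1}=e_1\}$. For $T\in E$ and $3\le i\le k$, put $T_i=Te_1^{k-i}$ and $t_i=\|T_i\|^{1/(i-2)}$. We claim that for almost every $T\in E$, all $T_i$ are regular, and $t_i=t_j>1$ holds for no $i<j$.

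The map $T\mapsto T_i$ is an affine surjection onto the analogous space in order $i$, which contains $D$. So Lemma 2.1 gives the first part. For the second, suppose $t_i=t_j>1$. A dominant eigenvector of $T_j$ then has a nonzero component $y'$ orthogonal to $e_1$. Add to $T$ a small multiple, of suitable sign, of the symmetrization of $e_1^{\circ(k-j)}\circ y'^{\circ j}$. This stays in $E$, increases $t_j$, and fixes $t_i$. Thus the set where the tie occurs is semialgebraic with empty interior, and so it is null.

Locally on the sphere, choose orthogonal matrices $Q(x)$, smooth in $x$, with $Q(x)e_1=x$. The map $(\lambda,x,T)\mapsto\lambda\,Q(x)\cdot T$ is smooth between manifolds of equal dimension, so it sends null sets to null sets. Hence almost every $A$ is regular and satisfies the claim whenever any of its eigenvectors is normalized to $e_1$.

If both given eigenvectors are dominant, apply Lemma 4.2. Otherwise, normalize a nondominant one to $e_1$, obtaining $T\in E$ with $t_k>1$. The maximum $t=\max_it_i$ is attained at a unique index $j$. We apply Lemma 4.1 to $T'=t^{2-k}T$, with $v=te_1$ and $y$ a dominant unit eigenvector of $T_j$.

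For $3\le i\le k$, we have $\|T'v^{k-i}\|=(t_i/t)^{i-2}$, and $L=Te_1^{k-2}$ has norm one. This gives (a). For the right sign, $L$ and $K$ are the matrices $L_{e_1}$ and $L_y$ of the regular tensor $T_j$. The vectors $e_1$ and $y$ are independent because $\|T_j\|>1$. Self-dominance of $e_1$ and Lemma 2.1 give (b). Regularity of $T$ and $T_j$ gives (c). ∎

Eigenvectors that are not self-dominant need a different argument. It uses the following fact, proved in Appendix A.3.

**Lemma 4.6.** *Let $k$ be odd. For almost every $A$, any two distinct idempotents $v,v'$ satisfy $0,\pm1\notin\sigma(v)$ and $\rho(v)\ne\rho(v')$.*

**Theorem 4.7.** *Let $k$ be odd. For almost every $A$, either $\nu(A^{\otimes N})=1$ for all $N$, or $\nu(A^{\otimes N})\ge N^{cN}$ for some $c>0$ and all large $N$.*

*Proof.* Take $A$ regular and outside the null sets of Theorem 4.5 and Lemma 4.6.

*One new eigenvector suffices.* Let $M\ge2$ be minimal such that $A^{\otimes M}$ has a new eigenvector $x$. By minimality, $x$ does not factor across any splitting of its $M$ positions. Partition $Mt$ positions into $t$ blocks of size $M$, and put a copy of $x$ on each block. The result is an eigenvector, and the splittings across which it factors determine the partition. Hence $\nu(A^{\otimes Mt})\ge(Mt)!/(M!^t\,t!)$, which gives the second alternative.

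It remains to rule out that $A$ has idempotents $v_1,\dots,v_r$ with $r\ge2$ while no power has a new eigenvector. Suppose this happens. Let $v_1$ be dominant and put $\rho_i=\rho(v_i)$. By Theorem 4.5 and Lemma 4.6, $0<\rho_1<1$, and $\rho_2,\dots,\rho_r$ are distinct and exceed $1$.

We use two consequences of the Morse inequalities on a sphere $S^m$ [14].

- A Morse function with two local minima has a critical point with exactly one descent direction.
- If a critical point has $p$ ascent directions, with $0<p<m$, then some critical point has $p-1$ or $p+1$.

Let $C_N\subset(\mathbb R^n)^{\otimes N}$ be the subspace fixed by the cyclic shift. The eigenvalues of $L_{v_l}^{\otimes N}$ on $C_N$ are the products along strings of $N$ eigenvalues of $L_{v_l}$, one for each cyclic class of strings. Let $P_l$ and $Q_l$ count those above and below $\tau$.

For $l\ge2$, the count $P_l$ grows exponentially in $N$. To see this, use strings of $1$ and an even number of copies of some $\alpha\in\sigma(v_l)$ with $|\alpha|>1$. If $\sigma(v_l)$ contains some $\alpha<1$, strings with a large odd number of copies of $\alpha$ show that $Q_l$ grows exponentially. Otherwise $Q_l=0$.

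*Step 1: every $Q_l$ grows exponentially.* On the unit sphere of $C_N$, the form $A^{\otimes N}x^k$ is Morse by regularity. Its critical points are the normalizations of $\pm v_l^{\otimes N}$. The number of descent directions is $Q_l$ for the plus sign and $P_l-1$ for the minus sign. The point $-v_1^{\otimes N}$ is the global minimum. If some $Q_l$ were zero, there would be a second local minimum. But for large $N$, no critical point has exactly one descent direction, which is a contradiction.

*Step 2: an isolated Morse index.* Fix a large even $a$, and work on the sphere of $C_a\otimes C_N$. The critical points are the normalizations of $\pm w_{il}$, where $w_{il}=v_i^{\otimes a}\otimes v_l^{\otimes N}$. The point $+w_{il}$ has at least $P_l-1$ ascent directions, and $-w_{il}$ has at least $Q_l$. These counts are exponential in $N$, except at the points $+w_{i1}$.

Put $r_i=\max(1,\rho_i)$, and let $b_i$ be the largest integer with $r_i^a\rho_1^{b_i}>\tau$. Consider the eigenvalues of $L_{w_{i1}}$ that exceed $\tau$. Each uses at most $b_i$ members of $\sigma(v_1)$ in its last $N$ positions, so there are $O(N^{b_i})$ of them.

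Conversely, take $\beta\in\sigma(v_1)$ with $|\beta|=\rho_1$, and let $b$ be the even member of $\{b_i-1,b_i\}$. The eigenvalue $r_i^a\beta^b>\tau$ occurs at least $\binom Nb/N=\Omega(N^{b_i-2})$ times.

The $r_i$ are distinct, so for large $a$ we have $b_2\ge3$ and $|b_i-b_2|\ge3$ for all $i\neq2$. As $N\to\infty$, the number of ascent directions at $+w_{21}$ is then positive and less than the dimension of the sphere. It also differs by more than one from the number at every other critical point. This contradicts the second Morse fact. ∎

**Observations.** The constant $1-2/k$ in §3 cannot be lowered. Let $A=a^{\circ k}+b^{\circ k}$ for unit vectors with cosine $0<c<1-2/k$. Then $R(\xi)=(c+\xi^d)/(1+c\xi^d)$ has $R'(1)>1$, so it has three simple fixed points. The outer two are dominant by symmetry. At each of them $R'\in(0,1)$, and $\sigma=\{\tau R'\}$. Lemma 4.2 therefore gives doubly exponential growth.

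## 5. The $2\times2\times2$ case

**Theorem 5.1.** *Let $A$ be a symmetric $2\times2\times2$ tensor with no zero eigenvalue. Then $\nu(A)\le3$.*

- *If $\nu(A)\le2$, then $A\in\mathcal C_3$ and $\nu(A^{\otimes N})=\nu(A)^N$ for all $N$.*
- *If $\nu(A)=3$, then some power has new eigenvectors. The growth is doubly exponential if $A$ is regular, or if the cubic $Ax^3$ has only one real linear factor.*

*Proof.* Rotate and scale so that $e_1$ is dominant and $(A_{111},A_{112},A_{122},A_{222})=(1,0,\alpha,c)$, where $\alpha\le\frac12$. The eigenvectors are the zeros of
$$x_2\big[(1-2\alpha)x_1^2-cx_1x_2+\alpha x_2^2\big].$$
If $\alpha=0$, then $c\ne0$ and all powers are diagonal, so $\nu(A^{\otimes N})=2^{2^N}-1$. If $\alpha<0$, there are three eigenvectors.

For $\alpha\ne0$, let $s,t$ be the roots of $z^2-(c/\alpha)z-\alpha$. They are distinct, since otherwise $Ax^3=(x_1+sx_2)^2(x_1-2sx_2)$ and $A$ has a zero eigenvalue. Choose $p,q$ with $p+q=1$ and $ps+qt=0$. Then
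$$A=p(1,s)^{\circ3}+q(1,t)^{\circ3},\qquad 1+st=1-\alpha>0.$$

*Case $\alpha>0$.* Here $p,q>0$, so $A$ is acute. If $\nu(A)\le2$, apply Theorem 3.1.

If $\nu(A)=3$, the three zeros are simple, so $Ax^3$ has three nondegenerate local maxima on the circle. Each is adjacent to the antipodes of the other two, so at least two have positive values. Take $y=e_1$, and let $v$ be the idempotent at another positive maximum. Both lie in the cone of §3, so $\sigma(v)$ and $\sigma(y)$ lie in $(0,\frac12)$. Lemma 4.1 applies with $j=k=3$.

*Case $\alpha<0$ with $s,t$ real.* Now $pq<0$, so $A=a^{\circ3}+b^{\circ3}$ with $\langle a,b\rangle<0$. The inverse of the Gram matrix $\Gamma$ has positive entries. Idempotents of $A^{\otimes N}$ correspond to the nonzero solutions of $g^{[2]}=(\Gamma^{-1})^{\otimes N}g$.

For $N=1$, Brouwer's theorem and rescaling give a positive solution $g^*$. The matrix $P=\mathrm{diag}(g^*)^{-2}\,\Gamma^{-1}\mathrm{diag}(g^*)$ is positive and stochastic. Let $\omega\in[\frac12,1)$ be its largest entry. Dividing $g$ entrywise by $(g^*)^{\otimes N}$ turns the equation into $r^{[2]}=P^{\otimes N}r$.

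Choose any set $S$ of at most $\omega^{-N}/6$ indices. Consider the box where $r_i\in[-1,-\frac12]$ on $S$ and $r_i\in[\frac12,1]$ elsewhere. On this box, every entry of $P^{\otimes N}r$ lies in $[\frac14,1]$. So the entrywise square root, with the prescribed signs, maps the box into itself. Brouwer's theorem gives a solution for each $S$, and there are doubly exponentially many such sets.

*Case $\alpha<0$ with $t=\bar s$.* This is the case of three real linear factors, and $A=a^{\circ3}+\bar a^{\circ3}$. Pairing conjugate terms shows that, after an invertible real change of variables, $A^{\otimes N}x^3$ is a sum of $2^{N-1}$ forms $\operatorname{Re}z_i^3$ in independent complex variables. The gradient of each has topological degree $-2$. Hence the map $x\mapsto A^{\otimes N}x^2-x$ has degree $\pm2^{2^{N-1}}$. If $A$ is regular, all its zeros are nonsingular, so $\nu(A^{\otimes N})\ge2^{2^{N-1}}-1$.

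Without regularity, restrict to the fully symmetric vectors in $(\mathbb R^2)^{\otimes5}$. There are then three independent complex variables, so the degree is $\pm8$. Without new eigenvectors, the only zeros would be $0$ and the three points $v^{\otimes5}$. If $\sigma(v)=\{\beta\}$, the Jacobian at $v^{\otimes5}$ has eigenvalues $2\beta^i-1$ for $0\le i\le5$, and at most one of these vanishes. An isolated zero of corank at most one has local degree $0$ or $\pm1$. Four such zeros cannot give degree $\pm8$. ∎

## 6. Discussion

The question in [5] has a positive answer exactly in odd order. There, up to a null set, decoupling of all eigenvectors in all powers requires the tensor to have a single eigenvector. In even order, almost every tensor has a number of real eigenvectors in its powers of the same doubly exponential type as the complex count. The closest exponential counts we know concern particular models, such as the $2^q-1$ translation-invariant boundary laws of the $q$-state Potts model at low temperature [11].

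Two questions remain. First, we have not shown that the second alternative in Theorem 4.7 is always doubly exponential. Theorems 4.5 and 5.1 prove this only for almost every tensor with two self-dominant eigenvectors, and for almost every $2\times2\times2$ tensor with three eigenvectors. Second, the even-order obstruction uses a repeated factor, so it does not classify pairs $A\ne B$.

## Appendix A. Proofs

### A.1. Proof of Lemma 4.1

Let $V$ be the underlying space. Equip $V^{\otimes N}$ with the projective norm
$$\|x\|=\inf\Big\{\sum_r\prod_i|x_{r,i}|\;:\;x=\sum_rx_{r,1}\otimes\dots\otimes x_{r,N}\Big\}.$$
In this norm, a Kronecker product of multilinear maps $V^p\to V$ has norm at most the product of their norms. This is immediate on Kronecker products of vectors and extends by multilinearity. Put $F(x)=T^{\otimes N}x^{k-1}$. It suffices to treat large even $N$.

**Step 1: a resolvent bound.** Let $H$ be a Kronecker product of $N$ matrices, each equal to $L$ or $K$. Let $\mu=j-1$, or let $\mu=k-1$ and $H=L^{\otimes N}$. We claim that
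$$\|(I-\mu H)^{-1}\|\le N^{O(1)}. \tag{A.1}$$

By (b), each factor is $P+Q$, where $P$ is a rank-one orthogonal projector, $PQ=QP=0$, and $\|Q\|\le\kappa$ for a fixed $\kappa\in(0,1)$. Expand $H=\sum_pH_p$, where $H_p$ collects the terms with $p$ factors $Q$. Distinct terms annihilate each other, so $H^t=\sum_pH_p^t$ and $\|H_p^t\|\le(N\kappa^t)^p$.

Fix $\ell$ with $k\kappa^\ell\le\frac12$. By (c), there is a fixed polynomial $\varphi$ with $\varphi(1/\mu)=1$ that vanishes at $0$, at $1$, and at all products of fewer than $\ell$ eigenvalues of the allowed factors. Then $\varphi(H)H_p=0$ for $p<\ell$. Also $\|\varphi(H)\|=O(1)$, because $\|H\|\le1$.

Put $\psi(z)=\varphi(z)(\mu z)^t$. When $N\kappa^t\le\frac12$,
$$\|\psi(H)\|\le O(1)\,\mu^t\sum_{p\ge\ell}(N\kappa^t)^p=O(N^\ell2^{-t}).$$
This is at most $\frac12$ for some $t=O(\log N)$. Since $\psi(1/\mu)=1$, we can write $1-\psi(z)=(1-\mu z)\chi(z)$. The absolute values of the coefficients of $\chi$ sum to $e^{O(t)}$. Now $(I-\mu H)^{-1}=\chi(H)(I-\psi(H))^{-1}$ proves (A.1).

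**Step 2: a family of sets.** By (b) and the independence of $v$ and $y$, we have $\|LK\|=\|KL\|<1$. Choose $\theta\in(0,1)$ that bounds this norm and all $\|M_b\|$ with $b\notin\{0,j-2\}$. Put $R=|v|$. Since $Tv^{k-1}=v$ and $\|T\|\le1$, we have $R\ge1$. Choose $0<\eta\le\frac12$ and then an integer $q>k$ such that
$$R^\eta\theta^{1-\eta}\le\theta^{1/2},\qquad R\,\theta^{q-k}\le\theta^{1/2},\qquad q^\eta\ge4.$$
Put $w=2\lfloor N/2q\rfloor$ and $\delta=\theta^{w/2}$.

A word in $[q]^w$ agrees in at least $\eta w$ places with at most $2^wq^{(1-\eta)w}$ words. The greedy Gilbert–Varshamov construction therefore gives $2^w$ words with pairwise agreement below $\eta w$. Their graphs in $[w]\times[q]$ can be viewed as $w$-element subsets of $[N]$ with pairwise intersections below $\eta w$.

Keep $m=\lfloor e^{cN}\rfloor$ of these sets, for a small $c>0$. Below, "poly" denotes a quantity bounded by a fixed polynomial in $N$ and $m$. For small enough $c$ and large $N$, each such quantity is at most $\delta^{-1/5}$.

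**Step 3: approximate idempotents.** Let $z_S$ be the Kronecker product with $v$ at the positions in $S$ and $y$ elsewhere. Let $K_S$ have $L$ at the positions in $S$ and $K$ elsewhere. Define $\gamma\in(0,1]$ by $\binom{k-1}{j-1}\gamma^{j-2}=1$. For any subfamily $\mathcal G$ of the $m$ sets, put
$$x_0=v^{\otimes N}+\gamma\sum_{S\in\mathcal G}z_S .$$

Expand $F(x_0)$ by multilinearity. A term containing $z_{S_1},\dots,z_{S_b}$ has the factor $u_{b(i)}$ at position $i$. Here $u_b=Tv^{k-1-b}y^b$, and $b(i)$ counts the sets $S_1,\dots,S_b$ that omit $i$. We have $u_0=v$ and $u_{j-1}=\pm y$. Every other $u_b$ has norm at most $\theta$, since $u_b=M_{b-1}y$ and $u_1=LKy$. There are four kinds of terms.

- The term with $b=0$ is $v^{\otimes N}$.
- If $b\notin\{0,j-1\}$, at least $(q-k)w$ positions lie outside all the sets. The norm is at most $R^w\theta^{(q-k)w}\le\delta$.
- If $b=j-1$ and all the sets equal $S$, the term is $z_S$, because $N-w$ is even. Its total coefficient is $\binom{k-1}{j-1}\gamma^{j-1}=\gamma$.
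- If $b=j-1$ and two sets differ, at most $\eta w$ positions have $b(i)=0$, and at least $(1-\eta)w$ have $0<b(i)<j-1$. The norm is at most $R^{\eta w}\theta^{(1-\eta)w}\le\delta$.

Therefore
$$\|F(x_0)-x_0\|\le\mathrm{poly}\cdot\delta. \tag{A.2}$$

**Step 4: the Jacobian.** Expand $F'(x_0)=(k-1)T^{\otimes N}x_0^{k-2}$ in the same way. The factors are now $M_{b(i)}$, all of norm at most one. Every term has at least $w/2$ factors of norm at most $\theta$, except those with $b=0$ and those with $b=j-2$ and all sets equal. Since $(k-1)\binom{k-2}{j-2}\gamma^{j-2}=j-1$,
$$F'(x_0)=G_0+\sum_{S\in\mathcal G}G_S+E,\qquad G_0=(k-1)L^{\otimes N},\quad G_S=(j-1)K_S,$$
with $\|E\|\le\mathrm{poly}\cdot\delta$.

For distinct $S,S'\in\mathcal G\cup\{0\}$, the product $G_{S'}G_S$ has at least $w/2$ factors $LK$ or $KL$. So its norm is at most $k^2\delta$. Put $Y=I+\sum_SG_S(I-G_S)^{-1}$, summing over $\mathcal G\cup\{0\}$. Then
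$$(I-F'(x_0))\,Y=I-\sum_{S\ne S'}G_{S'}G_S(I-G_S)^{-1}-EY.$$
By (A.1), the right side is within $\mathrm{poly}\cdot\delta\le\frac12$ of $I$. Hence
$$\|(I-F'(x_0))^{-1}\|\le\mathrm{poly}. \tag{A.3}$$
Finally, (a) gives $\|Tv^ay^b\|\le1$ whenever $a+b\le k-2$. Expanding once more, for $\|h\|\le1$,
$$\|F'(x_0+h)-F'(x_0)\|\le(k-1)(m+2)^{k-2}\|h\|. \tag{A.4}$$

**Step 5: correction and counting.** Consider the map
$$h\mapsto(I-F'(x_0))^{-1}\big(F(x_0+h)-x_0-F'(x_0)h\big).$$
By (A.2)–(A.4), it moves $0$ by at most $\delta^{3/5}$. On the ball $\|h\|\le\delta^{1/2}$, it has Lipschitz constant at most $\delta^{1/10}$. So it has a fixed point in that ball, and $F(x_0+h)=x_0+h$.

Let $x_0$ and $x_0'$ come from different subfamilies, and let $S$ belong to exactly one of them. We have $K_Sz_S=z_S$ and $\|z_S\|=R^w$. For $S'\ne S$, we have $\|K_Sz_{S'}\|=\|K_SK_{S'}z_{S'}\|\le\delta R^w$. Applying $K_S$ to $x_0-x_0'$ gives
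$$\|x_0-x_0'\|\ge\gamma(1-m\delta)\ge\gamma/2.$$
The $2^m$ solutions are therefore distinct. Each line contains at most two nonzero solutions, so $\nu(T^{\otimes N})\ge(2^m-1)/2$. ∎

### A.2. Proof of Lemma 4.2

Scale so that $\|T\|=1$, and take $j=k$ in Lemma 4.1. Only the condition $\|M_b\|<1$ for $0<b<k-2$ needs proof. Call a $k$-tuple of unit vectors *extremal* if $|T(x_1,\dots,x_k)|=1$. It suffices to show that an extremal tuple containing $\pm y$ has all entries $\pm y$. We use a reflection argument familiar from work on best rank-one approximation [3, 6].

Suppose two entries $x,x'$ of an extremal tuple are not parallel. Contracting the other entries gives a symmetric matrix of norm one that, up to sign, exchanges $x$ and $x'$. On their plane it is a reflection. So rotating $x$ and $x'$ by opposite angles in that plane preserves extremality.

Suppose the claim fails. Choose an extremal tuple with the largest number $p$ of entries $\pm y$, subject to $1\le p\le k-1$. If $p\ge k-2$, two entries satisfy $|x^TL_yx'|=1$ and are not both $\pm y$. This contradicts self-dominance, so $p\le k-3$.

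Take two entries not parallel to $y$. If they are not parallel to each other, rotate them onto one of their two bisectors, choosing one that is not parallel to $y$. After sign changes, both equal a vector $z$ not parallel to $y$. In the plane of $y$ and $z$, measure angles from $y$. For small $\phi>0$, the moves
$$(0,\vartheta,\vartheta)\to(\phi,\vartheta-\phi,\vartheta)\to(\phi,0,2\vartheta-\phi)\to(0,0,2\vartheta)$$
each rotate a nonparallel pair by opposite angles. They increase the number of entries $\pm y$. Since $p\le k-3$, an untouched entry is still not parallel to $y$. This contradicts the choice of $p$. ∎

### A.3. Proof of Lemma 4.6

Complete $v,v'$ to a basis using the standard vectors $e_i$ with $i\notin\{p,q\}$, for suitable $p\ne q$. In this basis, the equations $Av^{k-1}=v$ and $Av'^{\,k-1}=v'$ prescribe $2n$ entries of $A$. These entries are distinct because $k\ge3$. So the triples $(A,v,v')$ are covered by finitely many rational charts, each with as many parameters as the space of tensors.

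Every chart contains $(D,e_p,\mathbf 1)$ and $(D,\mathbf 1,e_p)$. Put $\chi_v(t)=\det(tI-Av^{k-2})/(t-1)$. For $A=D$, we have $\chi_{e_p}=t^{n-1}$ and $\chi_{\mathbf 1}=(t-1)^{n-1}$.

If the conclusion fails, then one of $\chi_v(0)$, $\chi_v(\pm1)$, or the resultants of $\chi_v(t)$ and $\chi_{v'}(\pm t)$ vanishes. Each is a rational function of the parameters that is nonzero at one of the two displayed triples. The exceptional parameters therefore form a null set, and so does their image in the space of tensors. ∎
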